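# A Necessary and Sufficient Condition for the Existence of Optimal Processes in Non-Stationary Aggregative Growth Models

Claude

*Autonomous unpublished manuscript*

We study the one-good growth model with arbitrary shocks, time-dependent concave nonnegative utility functions, and time-dependent continuous nondecreasing production functions that need not be concave. Assuming that expected utility is finite at each date, we show that a catching-up optimal process exists if and only if the limit of the smallest finite-horizon optimal processes satisfies a transversality condition. The limit is then optimal. This replaces the summability condition of Mitra and Nyarko (1991). We also give two existence theorems in terms of primitives. If output elasticities are bounded by a number less than one, it is enough that the expected utility of maximal output tends to zero. Under uniform continuity, growth and non-extinction conditions and uniformly strictly concave utility, an independent lognormal output shock of arbitrarily small variance yields existence without any discounting.

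## 1. Introduction

This paper determines when an optimal process exists in the aggregative stochastic growth model of Mitra and Nyarko (1991). In that model tastes and technology change over time, shocks are arbitrary, and only the utility functions are concave. Mitra and Nyarko prove that the limit of the smallest finite-horizon optimal processes is optimal under their Condition E. This condition asks for a feasible process whose expected utility falls short of the utility of maximal output by a *summable* amount. It fails in the undiscounted Ramsey model, and it can fail under slow discounting.

Our main result, Theorem 4.1, replaces Condition E by a condition that is necessary as well as sufficient. If any optimal process exists, then the limit process is optimal. This happens exactly when every process that is not infinitely worse than the limit process has a stock shortfall whose value tends to zero. The theorem also gives a formula for the largest amount by which the limit process can be overtaken.

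Two further theorems give conditions on primitives. Theorem 4.2 allows arbitrary shocks and assumes that output elasticities are at most some $\alpha<1$. The expected utilities of maximal output then need only tend to zero, however slowly. Theorem 4.3 needs no discounting. It assumes that output carries an independent atomless multiplicative shock whose logarithm has unbounded support, together with moment, regularity, growth and non-extinction conditions and uniformly strictly concave utility. Condition E always fails under these hypotheses.

Existence theorems of the summable kind hold for much more general state spaces (Schäl, 1975; Balder, 1983), but they need a normalization that makes total utility finite. In convex models, supporting prices provide one (Gale, 1967; Brock and Gale, 1969; Brock, 1970; Brock and Mirman, 1973). Without convexity, sufficient conditions are given by Majumdar and Mitra (1982) for a deterministic convex-concave technology, by Joshi (1997) for non-stationary multisector models, and by Zaslavski (2014) for classes of deterministic problems. The closest precursor of Theorem 4.1 is Hammond and Mirrlees (1973), who relate optimal plans to limits of finite-horizon plans in a concave one-good model; see also Hammond and Kennan (1979). We know of no earlier necessary and sufficient condition for the non-convex, non-stationary model.

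The results closest to Theorem 4.3 are those of Dutta (1991) and Nishimura and Stachurski (2007), for stationary models. Dutta derives long-run average optimality from a bound on value differences, and Nishimura and Stachurski obtain that bound by coupling. Their catching-up conclusions use convexity. The step from average to catching-up optimality is a real one: it can fail even in ergodic decision problems (Nowak and Vega-Amaya, 1999).

Our basic tool is the exchange inequality for the maximum and minimum of two processes. It appears in Mitra and Nyarko's monotonicity proof, and in other forms in Topkis (1978) and Aubry and Le Daeron (1983). The separation of accumulated losses from a terminal term is also familiar (see Karatzas and Sudderth, 2010). The new step is Proposition 3.1: the losses of a process lying below the limit process can be recovered by changing it at finitely many dates. The proof of Theorem 4.3 also borrows the weighted oscillation bound of Hairer and Mattingly (2011) and the order-mixing idea of Kamihigashi and Stachurski (2012).

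Section 2 describes the model. Section 3 treats finite horizons, and Section 4 states the existence theorems. Proofs are in Section 5, with supporting lemmas in the appendix, Section 6.

## 2. The Model

### a) The Environment

The environment is a probability space $(\Omega,F,P)$ with an increasing sequence of sub-sigma fields $\{F_t\}_{t\ge0}$. Relations between random variables hold almost surely. We write $\vee$ and $\wedge$ for maximum and minimum, taken date by date for processes.

### b) The Technology and Feasible Processes

An input $x$ at date $t$ gives the random output $f_t(x)\geq 0$ at date $t+1$. We assume:

(T.1) $f_t(x)$ is $F_{t+1}$-measurable for each $x\ge0$.

(T.2) In each state, $f_t$ is continuous and nondecreasing on $\mathbb R_+$.

Fix an initial stock $y_0\ge0$. An adapted input process $x=\{x_t\}_{t\ge0}$ is *feasible* if
$$0\le x_t\le y_t(x),\qquad\text{where } y_0(x)=y_0,\quad y_{t+1}(x)=f_t(x_t). \tag{2.1}$$
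Its consumption is $c_t(x)=y_t(x)-x_t$. The *pure accumulation process*, $k_0=y_0$ and $k_{t+1}=f_t(k_t)$, bounds all feasible inputs, outputs and consumptions.

Let $a$ be $F_N$-measurable with $0\le a\le k_N$. A *continuation from $a$* is an adapted process $\{x_t\}_{t\ge N}$ with $x_N=a$ and $0\le x_t\le f_{t-1}(x_{t-1})$ for $t>N$.

### c) Preferences and Optimal Processes

The utility functions $u_t:\mathbb R_+\to\mathbb R_+$ are normalized so that $u_t(0)=0$. We assume:

(U.1) $u_t$ is continuous, nondecreasing and concave.

(U.2) $m_t\equiv Eu_t(k_t)<\infty$ for each $t$.

The model of Mitra and Nyarko (1991) is a special case, with $P$ conditioned on the initial history. Their shock spaces are compact, so each $k_t$ is bounded and (U.2) is automatic.

Put $J_N(x)=E\sum_{t=0}^Nu_t(c_t(x))$. A feasible process $x^*$ is *optimal* if
$$\limsup_{N\to\infty}\,[J_N(x)-J_N(x^*)]\le0\quad\text{for every feasible }x. \tag{2.2}$$
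It is *weakly maximal* if (2.2) holds with $\liminf$ in place of $\limsup$.

## 3. The Finite-Horizon Model

Let $V_T$ be the supremum of $J_T$ over feasible processes. For $N\le T$, let $W_N^T(a)$ be the supremum of $E\sum_{t=N+1}^Tu_t(c_t)$ over continuations from $a$. It is finite and nondecreasing in $a$. Define
$$R_N^T(x)=V_T-J_N(x)-W_N^T(x_N).$$
Joining $x$ to continuations shows that $R_N^T(x)$ is nonnegative and nondecreasing in $N$. Also $J_T(x)\le J_N(x)+W_N^T(x_N)$.

The first two lemmas are essentially in Mitra and Nyarko (1991); see also Mitra and Ray (1984). We prove them because our assumptions are weaker.

**Lemma 3.1 (Exchange Inequality):** If $x$ and $z$ are feasible, so are $x\vee z$ and $x\wedge z$, and
$$u_t(c_t(x\vee z))+u_t(c_t(x\wedge z))\ge u_t(c_t(x))+u_t(c_t(z))\quad\text{for all }t.$$
The same holds for continuations, at dates after the starting date.

**Lemma 3.2 (The Limit Process):** For each $T$ there is a smallest feasible maximizer $x^T$ of $J_T$. It satisfies $x^T_t=0$ for $t\ge T$, and $x^T\le x^{T+1}$. The *limit process* $\tilde x=\lim_Tx^T$ is feasible.

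**Lemma 3.3 (Continuation Values):**

(i) If $a\le b$, then $W_N^T(b)-W_N^T(a)$ is nondecreasing in $T$.

(ii) For each $N$, $R_N^T(\tilde x)\to0$ as $T\to\infty$.

Part (ii) says that $\tilde x$ is agreeable in the sense of Hammond and Mirrlees. For feasible $x$, define
$$D_N(x)=J_N(x)-J_N(\tilde x),\qquad H_N(x)=\lim_{T\to\infty}\big[W_N^T(\tilde x_N)-W_N^T(x_N\wedge\tilde x_N)\big]\in[0,\infty].$$
Thus $H_N(x)$ is the *value of the shortfall* of $x_N$ below $\tilde x_N$. If $x\le\tilde x$, Lemma 3.3 gives
$$L_N(x)\equiv\lim_{T\to\infty}R_N^T(x)=H_N(x)-D_N(x). \tag{3.1}$$
The sequence $L_N(x)$ is nonnegative and nondecreasing. We call its limit $L(x)\in[0,\infty]$ the *total loss* of $x$.

**Proposition 3.1 (Recovery of Losses):** Let $x\le\tilde x$ be feasible, and let $M<L(x)$. There are a date $T$ and a feasible $z$ such that $z_t=x_t$ for all $t\ge T$ and
$$J_N(z)\ge J_N(x)+M\quad\text{for all }N\ge T.$$

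## 4. The Infinite-Horizon Model

Call a feasible process $x$ *eligible* if $\limsup_ND_N(x)>-\infty$. Let
$$\Gamma=\sup_{x\text{ feasible}}\ \limsup_{N\to\infty}D_N(x)\in[0,\infty].$$
The limit process is optimal exactly when $\Gamma=0$.

**Condition T:** $H_N(x)\to0$ for every eligible process $x$.

**Theorem 4.1 (Existence):** Under (T.1), (T.2), (U.1) and (U.2),
$$\Gamma=\sup_{x\text{ eligible}}\ \limsup_{N\to\infty}H_N(x), \tag{4.1}$$
and the following are equivalent:

(a) an optimal process exists;

(b) the limit process is optimal;

(c) Condition T holds.

Likewise, a weakly maximal process exists if and only if the limit process is weakly maximal. This holds if and only if $\liminf_NH_N(x)=0$ for every feasible $x$ with $\liminf_ND_N(x)>-\infty$.

**Remarks:**

(i) Put $a_t(x)=m_t-Eu_t(c_t(x))\ge0$. Condition E states that $\sum_ta_t(x')<\infty$ for some feasible $x'$. It implies Condition T. Indeed, $\sum_{t\le N}a_t(x^T)\le\sum_ta_t(x')$ for $T\ge N$, so $\sum_ta_t(\tilde x)<\infty$. If $x$ is eligible, so is $x\wedge\tilde x$, by (5.3) below. Hence $\sum_ta_t(x\wedge\tilde x)<\infty$, and $H_N(x)\le\sum_{t>N}a_t(x\wedge\tilde x)\to0$. Theorem 4.1 therefore contains the existence theorem of Mitra and Nyarko.

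(ii) In their setting $\tilde x$ is their limit process, so their description of it by monotone policy functions applies here too.

Turnpike properties are often used to prove existence. The necessity of Condition T gives a converse, with no convexity of the technology and no strict concavity.

**Corollary 4.1 (Existence Implies a Turnpike Property):** If an optimal process exists, then every eligible $x$ satisfies
$$E\big[u_t(y_t(\tilde x))-u_t(y_t(x))\big]^+\to0.$$

Condition T refers to the limit process. We now turn to conditions on primitives.

**Condition D:** There is $\alpha\in(0,1)$ such that $f_t(\lambda x)\ge\lambda^\alpha f_t(x)$ in every state, for all $t$, $x\ge0$ and $\lambda\in[0,1]$.

This bounds the elasticity of output by $\alpha$. It permits rising marginal products and places no restriction on the law of the shocks.

**Theorem 4.2 (Existence with Vanishing Utilities):** Under Condition D,
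$$\Gamma\le\Big(1+\frac{\alpha\log2}{(1-\alpha)^3}\Big)\limsup_{t\to\infty}m_t.$$
In particular, the limit process is optimal if $m_t\to0$.

**Condition N:** The initial stock is positive, and $f_t(x)=\xi_{t+1}\varphi_t(x,r_{t+1})$. Here $\{r_t\}_{t\ge0}$ is an arbitrary process with values in Polish spaces, and $\varphi_t$ is measurable and nondecreasing in $x$. The $\xi_t$ are independent copies of a positive random variable $\xi$, independent of $\{r_t\}$. The field $F_t$ is generated by $r^t=(r_0,\dots,r_t)$ and $\xi_1,\dots,\xi_t$. In addition:

(N.1) $\xi$ has no atoms, $\log\xi$ has unbounded support, $E\xi^2<\infty$, and $E\xi^{-\sigma}<\infty$ for some $\sigma>0$.

(N.2) $\varphi_t(0,r)=0$, and the functions $\varphi_t(\cdot,r)$, over all $t$ and $r$, are uniformly equicontinuous on bounded intervals. Their pointwise infimum $\varphi_*$ and supremum $\varphi^*$ satisfy
$$\lim_{x\to\infty}\frac{\varphi^*(x)}x=0,\qquad \liminf_{x\downarrow0}\log\frac{\varphi_*(x)}x+E\log\xi>0.$$

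(N.3) There are $U>0$ and $\beta\in(0,1]$ with $u_t(c)\le U(c^\beta+c)$ for all $t$ and $c$. For all $\delta,K>0$,
$$\mu(\delta,K)\equiv\inf_{t\ge0,\ 0\le c\le K}\big[2u_t(c+\delta)-u_t(c)-u_t(c+2\delta)\big]>0.$$

Examples of (N.1) are lognormal laws of any positive variance, and beta laws, which have compact support. Condition (N.2) allows convex-concave technologies and any number of thresholds. Its last inequality is a standard non-extinction condition (see Kamihigashi, 2006; Nishimura, Rudnicki and Stachurski, 2006). Condition (N.3) holds for $u_t(c)=b_tc^\beta$ when $\beta<1$ and the weights $b_t$ are bounded away from zero and infinity.

**Theorem 4.3 (Existence without Discounting):** Under Condition N, the limit process is optimal.

**Corollary 4.2 (The Stationary Lognormal Model):** Let $f_t(x)=\xi_{t+1}\varphi(x)$, where the $\xi_t$ are i.i.d., nondegenerate lognormal, and generate the filtration. Let $\varphi$ be continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(x)/x\to0$ as $x\to\infty$. Suppose that $\varphi'(0)\in[0,\infty]$ exists. Let $u_t=u$ be strictly concave, with $u(c)\le U(c^\beta+c)$ for some $U>0$ and $\beta\in(0,1]$. If
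$$\log\varphi'(0)+E\log\xi\ne0,$$
then an optimal process exists from every initial stock.

We do not settle the case of equality.

**Remarks:**

(i) Condition E always fails under Condition N. By Lemma A.1, $\{k_t\}$ is tight in $(0,\infty)$. By (N.3), $u_t(c+\delta)-u_t(c)\ge\mu(\delta,K)$ for $c\le K$. So Condition E would give a feasible process with $k_t-c_t\to0$ in probability. Since $x_t\le k_t-c_t$, the variables $x_t$, $c_{t+1}$ and hence $k_{t+1}$ would all tend to zero in probability. This contradicts tightness.

(ii) Bounded $m_t$ is not enough in Theorem 4.2, and the noise cannot be dropped from Theorem 4.3. The following is a variant of Gale's (1967) cake-eating example. Let $y_0=3$, $u_t(c)=2\sqrt c$, and
$$f_t(x)=f(x)=\begin{cases}2\sqrt x,&0\le x\le1,\\ x+1,&1\le x\le2,\\ 3(x/2)^{2/3},&x\ge2.\end{cases}$$
Condition D holds with $\alpha=2/3$, and $m_t$ is bounded. Conditions (N.2) and (N.3) hold with $\xi\equiv1$. With $x_{-1}=2$,
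$$J_N(x)-2(N+1)=2-x_N-\sum_{t=0}^N\Big[(\sqrt{c_t}-1)^2+\big(x_{t-1}+1-f(x_{t-1})\big)\Big].$$
Both terms in the bracket are nonnegative. If the series converges, then $\liminf x_N\ge1$. If it is zero, then $x\equiv2$. So the upper limit of the left side is less than 1 for every process. But lowering the input from 2 to 1 in $n$ equal steps, and then keeping it at 1, gives a limit that tends to 1 as $n\to\infty$. Hence no process is even weakly maximal.

Existence is restored by any positive utility weights that tend to zero (Theorem 4.2). It is also restored by an arbitrarily small lognormal shock (Theorem 4.3).

## 5. Proofs

We repeatedly use one fact. An almost sure limit of feasible processes is feasible, and $J_N$ passes to the limit. This follows from continuity, (U.2) and dominated convergence.

**Proof of Lemma 3.1:**

By (T.2), the outputs of $x\vee z$ and $x\wedge z$ are $y_t(x)\vee y_t(z)$ and $y_t(x)\wedge y_t(z)$. This gives feasibility. Fix a date and a state, and suppose by symmetry that $y_t(x)\ge y_t(z)$.

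If $x_t\ge z_t$, the pair of consumptions is unchanged. Otherwise the new consumptions are $y_t(x)-z_t$ and $y_t(z)-x_t$. They lie between $c_t(z)$ and $c_t(x)$ and have the same sum, so concavity gives the inequality. Q.E.D.

**Proof of Lemma 3.2:**

Let $d(x)=V_T-J_T(x)\ge0$. By Lemma 3.1, $d(x\wedge z)\le d(x)+d(z)$. Choose feasible $z^n$ with $d(z^n)\le2^{-n}$. Then $d(\inf_{j\ge n}z^j)\le2^{1-n}$, so $\liminf_nz^n$ maximizes $J_T$.

The set of maximizers is closed under countable infima. Hence $\sum_t2^{-t}E[x_t/(1+x_t)]$ attains its minimum on this set, and the minimizer is the smallest maximizer $x^T$. Setting inputs to zero from date $T$ on does not lower $J_T$, so $x^T_t=0$ for $t\ge T$.

For any feasible $x$, the processes $x\vee x^T$ and $x$ have the same inputs from date $T$ on. Lemma 3.1 therefore gives
$$J_N(x\vee x^T)-J_N(x)\ge V_T-J_T(x\wedge x^T)\ge0\quad\text{for all }N\ge T. \tag{5.1}$$
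The left side does not depend on $N\ge T$. If it is zero, then $x\wedge x^T$ maximizes $J_T$, and so $x\ge x^T$. Taking $x=x^{T+1}$ and $N=T+1$ gives $x^{T+1}\ge x^T$. Since $x^T_t\le k_t$, the limit $\tilde x$ exists and is feasible. Q.E.D.

**Proof of Lemma 3.3:**

(i) The step from $T=N$ to $N+1$ is trivial, so let $T>N$. Take a continuation $x$ from $b$ with $x_t=0$ for $t\ge T$, and any continuation $z$ from $a$. Then $x\vee z$ is a continuation from $b$, with the same consumption as $z$ at date $T+1$. Also $x\wedge z$ is a continuation from $a$. Sum Lemma 3.1 over $N<t\le T$ and take suprema over $x$ and $z$. This gives
$$W_N^{T+1}(b)+W_N^T(a)\ge W_N^T(b)+W_N^{T+1}(a).$$

(ii) Since $x^T\le\tilde x$, we have $V_T=J_T(x^T)\le J_N(x^T)+W_N^T(\tilde x_N)$. Hence $0\le R_N^T(\tilde x)\le J_N(x^T)-J_N(\tilde x)\to0$. Q.E.D.

**Proof of Proposition 3.1:**

Choose $n$ with $L_n(x)>M$. For $T\ge n$ we have $J_T(x\wedge x^T)\le J_n(x\wedge x^T)+W_n^T(x_n)$. So (5.1) gives, for all $N\ge T$,
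$$J_N(x\vee x^T)-J_N(x)\ge R_n^T(x)-\big[J_n(x\wedge x^T)-J_n(x)\big].$$
As $T\to\infty$, $x\wedge x^T$ converges to $x\wedge\tilde x=x$. The right side therefore tends to $L_n(x)$. Take $z=x\vee x^T$ with $T$ large. Q.E.D.

**Proof of Theorem 4.1:**

For any feasible $z$, the inequality $R_N^T(z)\ge0$ and Lemma 3.3(ii) give
$$D_N(z)\le\liminf_{T\to\infty}\big[W_N^T(\tilde x_N)-W_N^T(z_N)\big]. \tag{5.2}$$
In particular, $D_N(z)\le0$ whenever $z\ge\tilde x$. By Lemma 3.1, $D_N(x)\le D_N(x\wedge\tilde x)+D_N(x\vee\tilde x)$. Hence every feasible $x$ satisfies
$$D_N(x)\le D_N(x\wedge\tilde x)\le H_N(x)=H_N(x\wedge\tilde x). \tag{5.3}$$

**Claim 1:** Equation (4.1) holds, and so (b) and (c) are equivalent.

*Proof of Claim 1:* The inequality $\le$ follows from (5.3). For the reverse inequality, let $x$ be eligible. By (5.3) we may assume $x\le\tilde x$. Proposition 3.1 gives $\Gamma\ge\limsup_ND_N(x)+M$ for every $M<L(x)$. The upper limit is not $-\infty$, so by (3.1),
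$$\Gamma\ge\limsup_ND_N(x)+L(x)\ge\limsup_NH_N(x). \tag{5.4}$$

**Claim 2:** If $x^*$ is weakly maximal, then $J_N(x^*)\le J_N(\tilde x)$ for all $N$.

*Proof of Claim 2:* Apply (5.1) with $x=x^*$. Its left side is a nonnegative constant for $N\ge T$, and weak maximality forces this constant to be zero. Hence $x^*\ge x^T$ for every $T$, so $x^*\ge\tilde x$. Now use (5.2).

By Claim 2, $D_N(x)\le J_N(x)-J_N(x^*)$ for every feasible $x$. So $\tilde x$ is optimal if $x^*$ is optimal, and weakly maximal if $x^*$ is weakly maximal. This shows that (a) and (b) are equivalent.

It remains to prove the criterion for weak maximality. It is sufficient by (5.3). Conversely, let $\tilde x$ be weakly maximal and let $\liminf_ND_N(x)>-\infty$. We may again assume $x\le\tilde x$. Proposition 3.1 gives $\liminf_ND_N(x)+L(x)\le0$. By (3.1), $\liminf_NH_N(x)=0$. Q.E.D.

**Proof of Corollary 4.1:**

By Lemma 3.3(i), $H_N(x)\ge W_N^{N+1}(\tilde x_N)-W_N^{N+1}(x_N\wedge\tilde x_N)$. The right side is the expectation in the corollary at $t=N+1$. Apply Theorem 4.1. Q.E.D.

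**Proof of Theorem 4.2:**

Fix a feasible $x$ and a date $N$, and put $\theta_t=2^{t-N-1}$. Define inductively $z_t=x_t\vee\theta_ty_t(z)$ for $t\le N$, and $z_t=x_t$ for $t>N$. Then $z$ is feasible, $z\ge x$, and $c_t(z)\ge(1-\theta_t)c_t(x)$ for $t\le N$. By concavity,
$$J_N(z)\ge J_N(x)-\sum_{t\le N}\theta_tm_t.$$

Let $\lambda_0=\theta_0$ and $\lambda_{t+1}=\theta_{t+1}\lambda_t^\alpha$. Condition D gives $z_t\ge\lambda_tk_t$ for $t\le N$. Moreover,
$$\log(1/\lambda_N)=\sum_{j=0}^N\alpha^j(j+1)\log2\le d\equiv\frac{\log2}{(1-\alpha)^2}.$$
Thus $z_N\ge\exp(-d)\,\tilde x_N$.

Take any continuation from $\tilde x_N$, and multiply its input at date $N+j$ by $\exp(-\alpha^jd)$ for each $j\ge1$. By Condition D, this defines a continuation from $z_N$. Its consumption, and hence its utility, at date $N+j$ is at least $\exp(-\alpha^jd)\ge1-\alpha^jd$ times the original. By (5.2),
$$D_N(x)\le\sum_{t\le N}2^{t-N-1}m_t+d\sum_{j\ge1}\alpha^jm_{N+j}.$$
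Take upper limits. Q.E.D.

**Proof of Theorem 4.3:**

We use the constants $s,\alpha,C,q$ of Lemma A.1, the functions $w_t^T,Q_t^T,g_t^T$ of Lemma A.2, and the normalized values $h_t^T$ of Lemma A.3. We suppress their dependence on $r^t$. Write $\tilde y_t=y_t(\tilde x)$, and let $\xi'$ be an independent copy of $\xi$.

**Claim 1:** For each feasible $x$, date $N$ and $\theta\in(0,1]$, there is a feasible $z\ge x$ with
$$J_N(z)\ge J_N(x)-\iota(\theta),\qquad E\,y_{N+1}(z)^{-2s}\le C(\theta).$$
Here $\iota(\theta)=2U\theta^\beta/(1-q^\beta)$, and $C(\theta)<\infty$ does not depend on $x$ or $N$.

*Proof of Claim 1:* Put $\theta_t=\theta q^{N-t}$. Define inductively $z_t=x_t\vee(y_t(z)\wedge\theta_t)$ for $t\le N$, and $z_t=x_t$ for $t>N$. Then $z$ is feasible, $z\geq x$, and $c_t(z)\ge c_t(x)-\theta_t$ for $t\le N$. Since $u_t$ is subadditive, the utility lost at date $t$ is at most $u_t(\theta_t)\le2U\theta_t^\beta$. This gives the first bound.

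Next, $z_t^{-2s}\le y_t(z)^{-2s}+\theta_t^{-2s}$. So Lemma A.1 gives
$$E\,y_{t+1}(z)^{-2s}\le\alpha E\,y_t(z)^{-2s}+\alpha\theta_t^{-2s}+C\quad\text{for }t\le N.$$
Iterating, and using $\alpha q^{-2s}<1$, gives the second bound.

With $z$ as in Claim 1, (5.2) and Lemma A.2(b) yield
$$D_N(x)\le\iota(\theta)+\liminf_{T\to\infty}E\big[h_{N+1}^T(\tilde y_{N+1})-h_{N+1}^T(y_{N+1}(z))\big]. \tag{5.5}$$
Take $\theta=1$. By Lemmas A.1 and A.3(a), the right side is bounded uniformly in $x$ and $N$. So $\Gamma<\infty$.

By (5.3), it suffices to prove $\limsup_ND_N(x)\le0$ for every eligible $x\le\tilde x$. Fix such an $x$, and write $y_t=y_t(x)$. By (5.4), $L(x)<\infty$. Hence
$$\ell_t\equiv L_t(x)-L_{t-1}(x)\to0.$$
For $t\ge1$, put $S_t=\varphi_{t-1}(x_{t-1},r_t)$, so that $y_t=\xi_tS_t$. Define $\tilde S_t$ from $\tilde x$ in the same way. Then $S_t\le\tilde S_t$.

**Claim 2:** The sequences $\{y_t\}$, $\{S_t\}$ and $\{\tilde S_t\}$ are tight in $(0,\infty)$.

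*Proof of Claim 2:* Their means are bounded, so only tightness at zero is in question. Fix $N$, and take $z$ from Claim 1 with $\theta=1$. For large $T$ we have $R_N^T(x)\le L(x)+1$, while $R_N^T(z)\ge0$. Therefore
$$Eh_{N+1}^T(y_{N+1})\ge Eh_{N+1}^T(y_{N+1}(z))-\iota(1)-L(x)-1\ge-C_3,$$
with $C_3$ independent of $N$, by Lemma A.3(a).

Given $M>0$, take $\epsilon$ from Lemma A.3(b). For large $T$,
$$h_{N+1}^T(y_{N+1})\le C_1k_{N+1}-M\,\mathbf 1\{y_{N+1}\le\epsilon\}.$$
Thus $P(y_{N+1}\le\epsilon)\le(C_3+C_1\sup_tEk_t)/M$ for all $N$. So $\{y_t\}$ is tight. Since $S_t=y_t/\xi_t$ and $\tilde S_t\ge S_t$, the other two sequences are tight as well.

Let $\mathcal T_t$ be the set of measurable functions $\chi(y,r^t)$ with values in $[0,1]$ that are nondecreasing in $y\geq 0$. Put
$$\Delta_t=\sup_{\chi\in\mathcal T_t}E[\chi(\tilde y_t)-\chi(y_t)].$$

**Claim 3:** $\Delta_t\to0$.

*Proof of Claim 3:* Let $\omega(d)=\sup_aP(a\le\log\xi\le a+d)$. Since $\xi$ has no atoms, $\omega(d)\to0$ as $d\downarrow0$. A nondecreasing function $\chi$ with values in $[0,1]$ is an average of indicators of half-lines. Hence, for numbers $0<S\le S'$,
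$$E[\chi(\xi S')-\chi(\xi S)]\le\omega(\log(S'/S)). \tag{5.6}$$

Fix $\epsilon\in(0,1)$, and put
$$\kappa(\epsilon)=\sup_{t\ge1}\big[P(S_t<\epsilon)+P(\tilde S_t>1/\epsilon)\big].$$
Since $\log\xi$ has unbounded support, there is $p\in(0,1/2]$ with $p\le P(\epsilon\xi\ge\xi'/\epsilon)$.

*Step 1: splitting a test function.* Let $t\ge1$ and $\chi\in\mathcal T_{t+1}$. Put $\psi(S)=E\chi(\xi S)-\chi(0)$, averaging over $\xi$ only. Then
$$E[\chi(\tilde y_{t+1})-\chi(y_{t+1})]=E[\psi(\tilde S_{t+1})-\psi(S_{t+1})].$$
Also $\psi(1/\epsilon)-\psi(\epsilon)=E[\chi(\xi'/\epsilon)-\chi(\epsilon\xi)]\le1-p$.

Write $\psi=\psi_1+\psi_2$, where $\psi_1(S)=\psi((S\vee\epsilon)\wedge\epsilon^{-1})-\psi(\epsilon)$. Both parts are nonnegative and nondecreasing. Moreover $\psi_1\le1-p$, and $\psi_2$ is constant on $[\epsilon,1/\epsilon]$. Define
$$\zeta=\frac{\psi_1+(\psi_2-p)^+}{1-p},\qquad\text{so that}\qquad\psi=(1-p)\zeta+(\psi_2\wedge p).$$
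Then $\zeta\in\mathcal T_{t+1}$, and by (5.6),
$$\zeta(S')-\zeta(S)\le2\omega(\log(S'/S))\quad\text{for }0<S\le S'. \tag{5.7}$$
The function $\psi_2\wedge p$ takes values in $[0,p]$ and is constant on $[\epsilon,1/\epsilon]$. Therefore
$$E[\chi(\tilde y_{t+1})-\chi(y_{t+1})]\le(1-p)E[\zeta(\tilde S_{t+1})-\zeta(S_{t+1})]+p\kappa(\epsilon). \tag{5.8}$$

*Step 2: moving back one date.* Fix $\eta>0$, and choose three constants that do not depend on $t$ or $\chi$:

- $K>1$ such that $P(y_t\notin[1/K,K])\le\eta$ and $P(S_{t+1}<1/K)\le\eta$ for all $t\ge1$;
- $\lambda\in(0,1)$ such that $\omega(\log(1/\lambda))\le\eta$;
- $\delta\in(0,(1-\lambda)/K]$ such that every $\varphi_t(\cdot,r)$ increases by at most $(\lambda^{-1}-1)/K$ on subintervals of $[0,K]$ of length at most $\delta$.

For $T>t$, define
$$\chi^T(y,r^t)=E\big[\zeta\big(\varphi_t(g_t^T(y),r_{t+1})\big)\mid r^t\big].$$
By Lemma A.2(a), $\chi^T\in\mathcal T_t$. By Lemma A.2(c), $x_t^T\le g_t^T(y_t(x^T))\le g_t^T(\tilde y_t)$. Now $x_t^T\uparrow\tilde x_t$, and $\zeta$ is continuous on $(0,\infty)$ by (5.7). Hence
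$$E\zeta(\tilde S_{t+1})\le\liminf_{T\to\infty}E\chi^T(\tilde y_t).$$
Since $\xi_t$ is independent of $(S_t,r^t)$, the definition of $\Delta_t$ and (5.6) give
$$E\chi^T(\tilde y_t)\le\Delta_t+E\chi^T(y_t)\le\Delta_t+\eta+E\chi^T(\lambda y_t). \tag{5.9}$$

*Step 3: large deviations from the policy are costly.* Write $x'=g_t^T(\lambda y_t)$, and let
$$A=\{1/K\le y_t\le K,\ x'\ge x_t+\delta\}.$$
On $A$, both $x_t$ and $x'$ are feasible inputs at both stocks $\lambda y_t$ and $y_t$. Optimality of $x'$ at $\lambda y_t$ gives
$$Q_t^T(x')-Q_t^T(x_t)\ge u_t(\lambda y_t-x_t)-u_t(\lambda y_t-x').$$
Put $c=\lambda y_t-x'\in[0,K]$, $d_1=x'-x_t\ge\delta$ and $d_2=(1-\lambda)y_t\ge\delta$. On $A$, the loss $\gamma_t^T$ of Lemma A.2(c) then satisfies
$$\begin{aligned}\gamma_t^T&\ge u_t(y_t-x')+Q_t^T(x')-u_t(y_t-x_t)-Q_t^T(x_t)\\&\ge u_t(c+d_1)+u_t(c+d_2)-u_t(c)-u_t(c+d_1+d_2)\ \ge\ \mu(\delta,K).\end{aligned}$$
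The last step holds because, by concavity, the preceding expression is nondecreasing in $d_1$ and $d_2$. Thus $P(A)\le E\gamma_t^T/\mu(\delta,K)$. By Lemma A.2(c) and (3.1), $E\gamma_t^T\to\ell_t$ as $T\to\infty$.

Outside $A$ and the two events of probability at most $\eta$ that define $K$, we have
$$\varphi_t(x',r_{t+1})\le S_{t+1}+(\lambda^{-1}-1)/K\le S_{t+1}/\lambda.$$
By (5.7), it follows that
$$E\chi^T(\lambda y_t)=E\zeta(\varphi_t(x',r_{t+1}))\le E\zeta(S_{t+1})+4\eta+P(A).$$

Combining this with (5.8) and (5.9), we obtain
$$\Delta_{t+1}\le(1-p)\Big[\Delta_t+5\eta+\frac{\ell_t}{\mu(\delta,K)}\Big]+p\kappa(\epsilon).$$
Since $\ell_t\to0$, we get $\limsup_t\Delta_t\le5\eta/p+\kappa(\epsilon)$. Let $\eta\to0$, and then $\epsilon\to0$, using Claim 2. This proves Claim 3.

To complete the proof, return to (5.5). Let $\bar h$ be $h_{N+1}^T$ truncated to $[-M,M]$. Then $(\bar h+M)/(2M)\in\mathcal T_{N+1}$. By Lemma A.3(a), the inequality $(a-M)^+\le a^2/M$ for $a\ge0$, and $y_{N+1}(z)\ge y_{N+1}$,
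$$h_{N+1}^T(\tilde y_{N+1})\le\bar h(\tilde y_{N+1})+\frac{C_1^2k_{N+1}^2}M,\qquad h_{N+1}^T(y_{N+1}(z))\ge\bar h(y_{N+1})-\frac{C_1^2\,y_{N+1}(z)^{-2s}}M.$$
Consequently,
$$D_N(x)\le\iota(\theta)+2M\Delta_{N+1}+\frac{C_1^2}M\Big[\sup_tEk_t^2+C(\theta)\Big].$$
Let $N\to\infty$, then $M\to\infty$, and then $\theta\to0$. This gives $\limsup_ND_N(x)\le0$. Q.E.D.

**Proof of Corollary 4.2:**

The case $y_0=0$ is trivial. If $\log\varphi'(0)+E\log\xi>0$, then Condition N holds and Theorem 4.3 applies. Suppose that this quantity is negative. We show that $\sum_tm_t<\infty$. Then $H_N(x)\le\sum_{t>N}m_t\to0$, and Theorem 4.1 applies.

Choose $a>\varphi'(0)$ with $E\log(a\xi)<0$, and $\sigma\in(0,\beta]$ with $E(a\xi)^\sigma<1$. Choose $0<\epsilon<K$ such that $\varphi(x)\le ax$ for $x\le\epsilon$, and $\varphi(x)E\xi\le x/2$ for $x\ge K$. Put $\psi(x)=(1\wedge x/\epsilon)^\sigma$.

For $x\le\epsilon$, we have $E\psi(\xi\varphi(x))\le E(a\xi)^\sigma\psi(x)$. For $\epsilon\le x\le K$, we have $\psi(x)=1$ and $E\psi(\xi\varphi(x))\le E\psi(\xi\varphi(K))<1$. So there are $b<1$ and $B<\infty$ such that
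$$E\psi(\xi\varphi(x))\le b\psi(x),\qquad\varphi(x)E\xi\le B\psi(x)\qquad\text{on }[0,K].$$

Let $\Psi(x)=\psi(x)+\eta x$, where $\eta>0$ and $b+\eta B<1$. On $[0,K]$, $E\Psi(\xi\varphi(x))\le(b+\eta B)\Psi(x)$. For $x\ge K$,
$$E\Psi(\xi\varphi(x))\le1+\frac{\eta x}2\le\frac{1+\eta K/2}{1+\eta K}\,\Psi(x).$$
Hence $E\Psi(k_t)$ decays geometrically. So does $m_t$, because $u$ is bounded by a multiple of $\Psi$. Q.E.D.

## 6. Appendix

Condition N is assumed throughout this section.

**Lemma A.1 (Moments):** There are $s>0$, $\alpha\in(0,1)$ and $C>0$ such that, for all $t$, $r$ and $x>0$,
$$E(\xi\varphi_t(x,r))^j\le\alpha x^j+C\qquad\text{for }j=-2s,\ -s,\ 1,\ 2.$$
In particular, $\sup_tE(k_t^2+k_t^{-2s})<\infty$. We fix $q\in(0,1)$ with $\alpha q^{-2s}<1$.

*Proof:* By (N.2), there are $a,b>0$ with $E\log(a\xi)>0$ and $\varphi_*(x)\ge a(x\wedge b)$. The function $\sigma\mapsto E(a\xi)^{-\sigma}$ is finite for small $\sigma\geq0$. At zero it equals 1 and has a negative right derivative. So it is less than 1 at $s$ and $2s$ when $s$ is small. For $j<0$, we have $(x\wedge b)^j\le x^j+b^j$, which settles the negative exponents.

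For each $\eta>0$, there is $C_\eta$ with $\varphi^*(x)\le\eta x+C_\eta$. Together with $E\xi^2<\infty$, this settles the positive exponents. Q.E.D.

Fix versions of the conditional laws of $r_{t+1}$ given $r^t$. Put $w_{T+1}^T=0$, and for $t\le T$ define
$$Q_t^T(x,r^t)=E\big[w_{t+1}^T\big(\xi_{t+1}\varphi_t(x,r_{t+1}),r^{t+1}\big)\mid r^t\big],$$
$$w_t^T(y,r^t)=\max_{0\le x\le y}\big\{u_t(y-x)+Q_t^T(x,r^t)\big\}.$$
Let $g_t^T(y,r^t)$ be the largest maximizer.

**Lemma A.2 (Dynamic Programming):**

(a) The functions $Q_t^T$, $w_t^T$ and $g_t^T$ are measurable, and nondecreasing in their first argument.

(b) For feasible $x$ and $N\le T$, $W_N^T(x_N)=EQ_N^T(x_N)=Ew_{N+1}^T(y_{N+1}(x))$.

(c) For feasible $x$ and $1\le t\le T$, the loss
$$\gamma_t^T=w_t^T(y_t(x))-u_t(c_t(x))-Q_t^T(x_t)$$
is nonnegative, and $E\gamma_t^T=R_t^T(x)-R_{t-1}^T(x)$. Also $x_t^T\le g_t^T(y_t(x^T))$.

*Proof:* By backward induction, $Q_t^T$ and $w_t^T$ are measurable. They are also continuous and nondecreasing in their first argument, with at most linear growth uniformly in $r^t$. The function $g_t^T$ is measurable because $g_t^T\ge a$ holds exactly when $a\le y$ and the maximum over $[a,y]$ equals $w_t^T$.

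Suppose that $y<y'$ and $g_t^T(y)>g_t^T(y')$. The concavity inequality in the proof of Lemma 3.1 then shows that $g_t^T(y)$ is also a maximizer at $y'$. This contradicts the definition of $g_t^T(y')$, and proves (a).

Given $F_t$, the law of $(r_{t+1},\xi_{t+1})$ depends only on $r^t$. So backward induction bounds the utility of every continuation from $x_N$ by $EQ_N^T(x_N)$, and the policies $g_t^T$ attain this bound. This proves (b), and (b) gives the identity in (c). Finally, $R_t^T(x^T)=0$ for all $t\le T$. So $x_t^T$ is a maximizer at $y_t(x^T)$. Q.E.D.

Define $h_t^T(y,r^t)=w_t^T(y,r^t)-w_t^T(1,r^t)$.

**Lemma A.3 (Bounds on Value Differences):**

(a) There is $C_1$ such that $-C_1y^{-s}\le h_t^T(y)\le C_1y$ for all $y>0$, $t\le T+1$ and $r^t$.

(b) For every $M>0$, there are $\epsilon>0$ and $n$ such that $h_t^T(\epsilon)\le-M$ for all $t$, $r^t$ and $T\ge t+n$.

*Proof:* (a) Let $v(y)=y+y^{-s}\ge1$. Then $u_t\le2Uv$, and $Ev(\xi\varphi_t(x,r))\le\alpha v(x)+2C$. Put $A=(2U+1)/(1-\alpha)$. We show by backward induction that, for a suitable $B$,
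$$w_t^T(y')-w_t^T(y)\le B+A[v(y)+v(y')]\quad\text{for all }y,y'>0. \tag{6.1}$$
This is clear for $t=T+1$. For the induction step, put $\sigma=v(y)+v(y')$. Since $w_t^T(y')\le u_t(y')+Q_t^T(y')$ and $w_t^T(y)\ge Q_t^T(y)$, the left side of (6.1) is at most
$$2U\sigma+E\big[w_{t+1}^T(\xi'\varphi_t(y',r_{t+1}))-w_{t+1}^T(\xi\varphi_t(y,r_{t+1}))\mid r^t\big],$$
where $\xi$ and $\xi'$ are independent copies of the shock.

The integrand is nonpositive on the event $\{\xi\varphi_t(y,r_{t+1})\ge\xi'\varphi_t(y',r_{t+1})\}$. Let $\pi$ be the conditional probability of this event. By the induction hypothesis, the last display is at most
$$2U\sigma+(1-\pi)B+A(\alpha\sigma+4C)=B+A\sigma+(4AC-\sigma-\pi B).$$

If $\sigma\ge4AC$, the last bracket is nonpositive. Otherwise $y$ and $y'$ lie in a fixed compact subset of $(0,\infty)$, and by (N.2) so do their images under all the $\varphi_t(\cdot,r)$. By (N.1), $\pi$ is then at least a constant $\pi_0>0$. So $B=4AC/\pi_0$ completes the induction.

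Apply (6.1) with one argument equal to 1, and use the monotonicity of $h_t^T$. This gives (a) with $C_1=B+4A$.

(b) Condition on $r^t$, and let $\epsilon\le1$. For $j\ge t$, define
$$Y_t=1,\quad Y_{j+1}=\xi_{j+1}\varphi_j(qY_j,r_{j+1});\qquad Z_t=\epsilon,\quad Z_{j+1}=\xi_{j+1}\varphi_j(Z_j,r_{j+1}).$$
By Lemma A.1 and $\alpha q^{-s}<1$, there is a constant $C_2$, independent of $t$, $r^t$, $j$ and $\epsilon$, with $EY_j^{-s}\le C_2$ and $EZ_j\le C_2$. Thus $Y_j\ge(2C_2)^{-1/s}$ with probability at least $1/2$. By (N.3) at $c=0$, $\inf_ju_j(\delta)>0$ for each $\delta>0$. So $Eu_j((1-q)Y_j)\ge a_0$ for a constant $a_0>0$.

Bound $w_t^T(1)$ from below by saving the fraction $q$ of output for $n$ periods. Bound $w_t^T(\epsilon)$ from above by iterating $w_j^T(y)\le u_j(y)+Q_j^T(y)$. Using (a), we obtain
$$\begin{aligned}h_t^T(\epsilon)&\le\sum_{j=t}^{t+n-1}Eu_j(Z_j)-na_0+E\big[h_{t+n}^T(Z_{t+n})-h_{t+n}^T(Y_{t+n})\big]\\&\le\sum_{j=t}^{t+n-1}Eu_j(Z_j)-na_0+2C_1C_2.\end{aligned}$$

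Choose $n$ with $na_0\ge M+1+2C_1C_2$. The process $Z$ is dominated by the one obtained by replacing each $\varphi_j$ with $\varphi^*$. The function $\varphi^*$ has at most linear growth and tends to zero at zero. By (N.3) and dominated convergence, the remaining sum therefore tends to zero with $\epsilon$, uniformly in $t$ and $r^t$. Choose $\epsilon$ so that this sum is at most 1. Q.E.D.

## References

Aubry, S., and Le Daeron, P. Y. (1983): "The Discrete Frenkel-Kontorova Model and its Extensions I." *Physica D* 8: 381–422.

Balder, E. J. (1983): "An Existence Result for Optimal Economic Growth Problems." *Journal of Mathematical Analysis and Applications* 95: 195–213.

Brock, W. A. (1970): "On Existence of Weakly Maximal Programmes in a Multi-Sector Economy." *Review of Economic Studies* 37: 275–280.

Brock, W. A., and Gale, D. (1969): "Optimal Growth Under Factor Augmenting Progress." *Journal of Economic Theory* 1: 229–243.

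Brock, W. A., and Mirman, L. J. (1973): "Optimal Economic Growth and Uncertainty: The No Discounting Case." *International Economic Review* 14: 560–573.

Dutta, P. K. (1991): "What Do Discounted Optima Converge to? A Theory of Discount Rate Asymptotics in Economic Models." *Journal of Economic Theory* 55: 64–94.

Gale, D. (1967): "On Optimal Development in a Multi-Sector Economy." *Review of Economic Studies* 34: 1–18.

Hairer, M., and Mattingly, J. C. (2011): "Yet Another Look at Harris' Ergodic Theorem for Markov Chains." In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Basel: Birkhäuser.

Hammond, P. J., and Kennan, J. (1979): "Uniformly Optimal Infinite Horizon Plans." *International Economic Review* 20: 283–296.

Hammond, P. J., and Mirrlees, J. A. (1973): "Agreeable Plans." In *Models of Economic Growth*, edited by J. A. Mirrlees and N. H. Stern. London: Macmillan.

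Joshi, S. (1997): "Existence in Undiscounted Non-Stationary Non-Convex Multisector Environments." *Journal of Mathematical Economics* 28: 111–126.

Kamihigashi, T. (2006): "Almost Sure Convergence to Zero in Stochastic Growth Models." *Economic Theory* 29: 231–237.

Kamihigashi, T., and Stachurski, J. (2012): "An Order-Theoretic Mixing Condition for Monotone Markov Chains." *Statistics and Probability Letters* 82: 262–267.

Karatzas, I., and Sudderth, W. D. (2010): "Two Characterizations of Optimality in Dynamic Programming." *Applied Mathematics and Optimization* 61: 421–434.

Majumdar, M., and Mitra, T. (1982): "Intertemporal Allocation with a Non-Convex Technology: The Aggregative Framework." *Journal of Economic Theory* 27: 101–136.

Mitra, T., and Nyarko, Y. (1991): "On the Existence of Optimal Processes in Non-Stationary Environments." *Journal of Economics* 53: 245–270.

Mitra, T., and Ray, D. (1984): "Dynamic Optimization on a Non-Convex Feasible Set: Some General Results for Non-Smooth Technologies." *Journal of Economics* 44: 151–175.

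Nishimura, K., Rudnicki, R., and Stachurski, J. (2006): "Stochastic Optimal Growth with Nonconvexities." *Journal of Mathematical Economics* 42: 74–96.

Nishimura, K., and Stachurski, J. (2007): "Stochastic Optimal Policies when the Discount Rate Vanishes." *Journal of Economic Dynamics and Control* 31: 1416–1430.

Nowak, A. S., and Vega-Amaya, O. (1999): "A Counterexample on Overtaking Optimality." *Mathematical Methods of Operations Research* 49: 435–439.

Schäl, M. (1975): "Conditions for Optimality in Dynamic Programming and for the Limit of n-Stage Optimal Policies to Be Optimal." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32: 179–196.

Topkis, D. M. (1978): "Minimizing a Submodular Function on a Lattice." *Operations Research* 26: 305–321.

Zaslavski, A. J. (2014): *Turnpike Phenomenon and Infinite Horizon Optimal Control*. Cham: Springer.
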